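# Target-Sized Memory of Transduced and Recursive Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is target-bounded if its long term memory never exceeds $f(n)$, where $f$ is some function and $n$ is the length of the shortest index of the language being learnt. For automatic families, the known examples have a polynomial bound $f$, an exponential one or none. The present work asks which other bounds occur and whether they depend on the computing power of the learner. For recursive learners, the optimal bounds $f(n)\ge n$ are, up to constant factors, exactly the nondecreasing functions approximable from below, the busy beaver function among them. For transduced learners they are, up to squaring, the space-constructible ones. Some automatic family has a recursive learner with linear bound but no target-bounded transduced learner. Some other family has a bound for unrestricted learners but no hyperarithmetical one. The existence of a bound is $\Sigma^0_3$-complete for transduced, $\Sigma^0_4$-complete for recursive and $\Sigma^1_1$-complete for unrestricted learners.

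## 1 Introduction

In the model of Gold [7], a learner reads an enumeration of a language and has to converge to an index for it. Freivalds, Kinber and Smith [6] and Kinber and Stephan [11] charged the learner for the information which it carries from one datum to the next. Jain, Luo and Stephan [9] studied this long term memory for automatic families, where one finite automaton checks, given an index and a word, whether the word is in the language. Learnability of such a family is decidable, because it amounts to the tell-tale condition of Angluin [1].

Jain, Kuek, Martin and Stephan [8] introduced learners whose updates are computed by finite transducers. When memory is measured against the longest datum seen, these learners do well: exponential memory lets them learn every learnable automatic family [8, Proposition 14].

One can also measure memory against the target. Stephan [16] called the memory target-sized if its length is at most $n+c$, where $n$ is the length of the shortest index of the target. In [8] this is relaxed by allowing any function $f(n)$. That paper gives families which need $\Theta(n^k)$, a family with an exponential bound and a learnable family with no bound [8, Corollary 10 and Proposition 11]. The following question does not seem to have been considered.

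> If an automatic family can be learnt with memory bounded in terms of the target, how large can the best bound be, and can a transducer attain it?

One might expect the known examples to be typical, as regular sets grow either polynomially or exponentially. The results below show otherwise. In the table, bounds are nondecreasing, satisfy $f(n)\ge n$ and are taken up to constant factors.

| Learners | Bounds | Existence of a bound |
|---|---|---|
| Transduced | Every space-constructible $f$ is optimal for some family; every optimal $f$ has a space-constructible square | $\Sigma^0_3$-complete |
| Recursive | $f$ is optimal for some family iff it is approximable from below | $\Sigma^0_4$-complete |
| Unrestricted | Some family has bounds, none of them hyperarithmetical | $\Sigma^1_1$-complete |

Moreover, a linear bound for one kind of learner is compatible with there being no bound for the next weaker kind. Yet every family constructed here is easy when memory is measured against the data: it has an automatic learner with word-sized memory which makes a single conjecture.

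Two other lines of work are related. Carlucci, Case, Jain and Stephan [4] and Kötzing and Seidel [12] considered learners which use finitely many memory states on each single text; these are as powerful as iterative learners. A target-bounded learner must use one finite set of states for all texts of the target. Flammarion, Pabbaraju, Papazov, Stouras and Svensson [5] showed that exponential memory is necessary and sufficient to identify the languages of automata with a given number of states. There the size of the target is known in advance. Here it is not, and the main construction exploits this.

## 2 Plan of the paper

Section 3 fixes the notation. Section 4 contains the construction on which the lower bounds rest: Proposition 2 shows that an automatic family can force target-bounded learners to tell apart any recursively enumerable collection of pairs of finite samples. Sections 5 and 6 treat the optimal bounds of recursive and transduced learners, respectively. Section 7 separates the three kinds of learners, and Section 8 classifies the decision problems.

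## 3 Preliminaries

### 3.1 Automata and Transducers

The convolution $conv(x_1,\ldots,x_k)$ writes the words on parallel tracks, padded at the right. A relation is *automatic* if the convolutions of its tuples form a regular set. A family $\{L_e:e\in I\}$ is *automatic* if $I$ is regular and the relation $x\in L_e$ is automatic. Relations first-order definable from automatic ones are effectively automatic [10].

A *transducer* is a nondeterministic finite automaton which processes each of its arguments from left to right at an independent speed. A function is *transduced* if a transducer recognises its graph. If one restricts the arguments of a transducer to regular sets and projects onto one argument, the result is effectively regular [3].

A transducer can guess a constant amount of information and verify it later in its pass. In particular, it can carry out one step of a multitape Turing machine whose tapes are stored one after the other.

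### 3.2 Learning Theory

A *text* for $L$ is an infinite sequence of words and pause symbols $\#$ whose *content*, the set of words in it, is $L$. A *learner* $\mathbf M$ has an initial memory and a total update function, which maps a memory and a datum to a new memory and a hypothesis. The hypothesis may be ?, meaning no conjecture. Memories are words over a finite alphabet, and $mem(\sigma)$ denotes the memory after the finite sequence $\sigma$.

The learner *learns* a family if, on each text for each member, its hypotheses converge to an index of that member. It is *automatic*, *transduced* or *recursive* if its update function is. An *unrestricted* learner may have any update function. Hypotheses are indices of the family itself, but none of the lower bounds depends on this.

Let $Z_{\mathbf M}(L)=\{mem(\sigma):content(\sigma)\subseteq L\}$. A learner for $\{L_e:e\in I\}$ is *target-bounded* if every $Z_{\mathbf M}(L_e)$ is finite. A *bound* for it is a nondecreasing function $f$ such that $|z|\le f(|e|)$ for all $e\in I$ and $z\in Z_{\mathbf M}(L_e)$. A target-bounded learner has the bound
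$$g_{\mathbf M}(n)=\max\big(\{n\}\cup\{|z|: e\in I,\ |e|\le n,\ z\in Z_{\mathbf M}(L_e)\}\big).$$

Write $f=O(g)$ if $f\le cg+c$ for a constant $c$. For transduced, recursive and unrestricted learners, constant factors can be removed by enlarging the memory alphabet. So a bound $O(n)$ gives target-sized memory in the sense of [16].

A nondecreasing function $f$ with $f(n)\ge n$ is *optimal* for a family and a kind of learner if

- some learner of this kind for the family has a bound in $O(f)$, and
- $f=O(g)$ for every bound $g$ of every such learner.

The learner $\mathbf M$ in the first condition then satisfies $f=\Theta(g_{\mathbf M})$.

### 3.3 Recursion Theory

A function $f:\mathbb N\to\mathbb N$ is *approximable from below* if $\{(n,k):k<f(n)\}$ is recursively enumerable (r.e.). It is *space-constructible* if a Turing machine maps $0^n$ to $0^{f(n)}$ in space $O(f(n))$. The following known results are used.

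- Nondeterministic space $O(k)$ can be simulated in deterministic space $O(k^2)$ [15].
- The set of indices of those r.e. sets which are recursive is $\Sigma^0_3$-complete [14].
- For every $\Sigma^0_4$ set $S$ there is a recursive relation $R$ such that $a\in S$ iff $\{i:R(a,n,i)\}$ is finite for almost all $n$ [13,14].
- For every $\Sigma^1_1$ set $S$ there are uniformly recursive trees $T_a\subseteq\mathbb N^*$ such that $a\in S$ iff $T_a$ has an infinite path. Some recursive tree has infinite paths but no hyperarithmetical one. Both results are due to Kleene, see [14].

## 4 From Separation Tasks to Automatic Families

Lower bounds on memory are usually proved by exhibiting finite sets of data which the learner must not confuse; see for example [8, Proposition 7]. This section shows that the pairs of such sets can be prescribed by any r.e. condition, at an additional cost in memory which is only linear.

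**Description 1.** A *separation task* consists of

- an automatic family $\{C_u:u\in U\}$ of *scopes*,
- an automatic family $\{P_v:v\in V\}$ of finite sets, called *samples*, and
- an r.e. set $E\subseteq V\times V$ of *demands*.

Scopes and samples are over the same alphabet $\Sigma$.

A *solution* consists of a device $\mathbf N$ and a total function $D$, the decoder. The device has an initial memory and reads a sequence of words over $\Sigma$. On each word it either updates its memory or replaces it by a specially marked word, the *report*, and stops. Let $rep(\sigma)$ be the report issued on $\sigma$, and let it be the empty word if there is none. It is required that
$$D(v_0,v_1,rep(\sigma))=b\quad\text{whenever }(v_0,v_1)\in E,\ b\in\{0,1\}\text{ and }content(\sigma)=P_{v_b}.$$

A nondecreasing $f$ is a *bound* for the solution if memories and reports have length at most $f(|u|)$ on data from $C_u$ and at most $f(|v|)$ on data from $P_v$. Every solution counts as *unrestricted*. A solution is *recursive* if $\mathbf N$ and $D$ are. It is *transduced* if $\mathbf N$ is transduced and $D$ is computable in linear space.

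**Proposition 2.** *From a separation task one can compute an automatic family $\mathcal L$ with the following properties.*

(a) *$\mathcal L$ has an automatic learner which makes one conjecture and whose memory exceeds the longest datum seen by at most a constant.*

(b) *Let $\mathbf M$ be any learner for $\mathcal L$ with a bound $g$. Then all members of $Z_{\mathbf M}(C_u)$ have length at most $g(|u|)$. Furthermore, if $(v_0,v_1)\in E$, $content(\sigma)=P_{v_0}$ and $content(\tau)=P_{v_1}$, then $mem(\sigma)\ne mem(\tau)$.*

(c) *If the task has a transduced, recursive or unrestricted solution with bound $f$, then $\mathcal L$ has a learner of the same kind with bound $O(f(n)+n)$.*

The idea is as follows. For each purported proof that $(v_0,v_1)\in E$, the family has twin languages. They differ in their samples and in a number attached to certain auxiliary data. The learner cannot simply store this number, because the same data occur with arbitrary numbers in languages with short indices. If the proof is faulty, then in every order of presentation there is a moment when the number can safely be stored. If the proof is correct, then some order has no such moment, and the learner must rely on the sample.

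**Proof.** *Claims.* Fix a deterministic one-tape Turing machine accepting $\{conv(v_0,v_1):(v_0,v_1)\in E\}$. Computations are coded on two tracks, as in the usual reduction to Post's correspondence problem. A *claim* is a word $w=conv(\alpha,\beta)$ with
$$\alpha=\diamond A_0\diamond A_1\cdots\diamond A_k\diamond,\qquad \beta=\diamond B_0\diamond B_1\cdots\diamond B_k\diamond,$$
subject to the following conditions.

- Each $A_i$ is a configuration and $B_i$ is its successor, written with the same length.
- $A_0$ is the initial configuration, padded with blanks, on an input $conv(v_0(w),v_1(w))$ with $v_0(w),v_1(w)\in V$.
- $B_k$ is accepting.

The claims form a regular set, and $v_0(w)$ and $v_1(w)$ are automatic functions of $w$. Let $\ell=|w|$ and $d=|A_0|+1$, and number positions from 1. Call $w$ *true* if $\beta(p)=\alpha(p+d)$ for $1\le p\le\ell-d$. This says that $A_{i+1}=B_i$ for all $i<k$. So $E$ is the set of pairs $(v_0(w),v_1(w))$ with $w$ true.

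A *node* of $w$ is a pair $c=(p,q)$ with $1\le p<q\le\ell$. It is *diagonal* if $q-p=d$. Its successor is
$$c^+=\begin{cases}(1,d+1)&\text{if }\beta(p)\ne\alpha(q),\\ (p+1,q+1)&\text{if }\beta(p)=\alpha(q)\text{ and }q<\ell,\\ \text{undefined}&\text{otherwise.}\end{cases}$$
As $\beta(1)=\alpha(d+1)=\diamond$, no node is its own successor. Every cycle passes through $(1,d+1)$. The path from that node follows the diagonal and returns exactly if it meets a mismatch. Thus a true claim has no cycle, while a false claim has a cycle of diagonal nodes.

*The family.* For a claim $w$, a node $c=(p,q)$, a bit $i$ and a number $s\ge1$, the *node datum* $[w,c,i,s]$ is the word $w$, with $p$, $q$ and $i$ indicated on extra tracks, followed by $0^s$. The number $s$ is its *tail*. Put $Y(w,c,s)=\{[w,c,0,s],[w,c,1,s]\}$. The family has three types of members, each containing one further word, its *tag*.

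1. For $u\in U$, the set $C_u\cup\{tag\}$. Its index is $u$.
2. For a claim $w$, a node $c$ and $s\ge1$, the set
$$K_{w,c,s}=P_{v_0(w)}\ \cup\ \bigcup_{t\ge1}Y(w,c,t)\ \cup\bigcup_{c'\ne c^+}Y(w,c',s)\ \cup\ \{tag\}.$$
If $c^+$ is undefined, then $c'$ ranges over all nodes. The index is $w$ with $c$ marked, followed by $0^s$.
3. For a claim $w$, distinct $s_0,s_1\ge1$ and a bit $b$, the *twin*
$$T_{w,s_0,s_1,b}=P_{v_b(w)}\ \cup\ \bigcup_cY(w,c,s_b)\ \cup\ \{tag\}.$$
Its index is $w\cdot conv(0^{s_0},0^{s_1})\cdot b$.

The tag is a new symbol followed by the index, except that $b$ is left out for twins. Alphabets are chosen so that the three types of indices are disjoint and so that node data and tags begin with their own symbols outside $\Sigma$. The condition $c'=c^+$ is regular, since $d+1$ is the position of the second $\diamond$. All other comparisons are between positions aligned up to a constant shift. So the family is automatic, and its automata can be computed from the task.

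(a) The learner stores the convolution of the tag and the first node datum. For types 1 and 2 the tag gives the index. For a twin, the tail of the node datum gives the missing bit.

(b) The first statement holds because $C_u$ is contained in the member with index $u$. For the second, suppose that $mem(\sigma)=mem(\tau)$. Take a true claim $w$ for $(v_0,v_1)$. As there is no cycle, its nodes can be listed as $c_1,\ldots,c_m$ with every node before its successor. Let $\rho_j(s)$ be the sequence
$$[w,c_1,0,s],\ [w,c_1,1,s],\ \ldots,\ [w,c_j,0,s],\ [w,c_j,1,s].$$

One constructs infinite sets $S_0\supseteq S_1\supseteq\cdots\supseteq S_m$ such that $mem(\sigma\rho_j(s))$ is the same for all $s\in S_j$. Let $S_0$ contain all positive integers. Given $S_j$, fix $r\in S_j$. For every $s\in S_j$,
$$mem(\sigma\rho_{j+1}(s))=mem\big(\sigma\,\rho_j(r)\,[w,c_{j+1},0,s]\,[w,c_{j+1},1,s]\big).$$
The successor of $c_{j+1}$ is not among $c_1,\ldots,c_j$. So the content of the sequence on the right lies in $K_{w,c_{j+1},r}$, a member which does not depend on $s$. As $\mathbf M$ is target-bounded, only finitely many memories arise in this way. One of them arises for infinitely many $s\in S_j$, and these $s$ form $S_{j+1}$.

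Now take distinct $s_0,s_1\in S_m$. Then
$$mem(\sigma\rho_m(s_0))=mem(\sigma\rho_m(s_1))=mem(\tau\rho_m(s_1)).$$
Extend $\sigma\rho_m(s_0)$ and $\tau\rho_m(s_1)$ by repeating forever the common tag of $T_{w,s_0,s_1,0}$ and $T_{w,s_0,s_1,1}$. This gives texts for two different members on which the hypotheses of $\mathbf M$ eventually coincide, a contradiction.

(c) The learner has separate fields for the tag, for the memory or report of $\mathbf N$, for a ruler followed by a table, and for one tail. It stores the tag when it first appears. It passes the data from $\Sigma^*$ to $\mathbf N$ until $\mathbf N$ stops. Node data are treated as follows.

- On the first node datum, it writes the ruler $1^d$ and a table of $\ell-d$ unmarked cells, and does nothing else with this datum. The cells are numbered from 0, and cell $\ell-q$ stands for the diagonal node $(q-d,q)$.
- A later node datum is ignored unless its node $c$ is diagonal. In that case the cell of $c$ is marked. If, in addition, $c^+$ is defined, the cell of $c^+$ is marked and no tail has been stored yet, then the tail of the datum is stored.

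The hypothesis is ? until the tag is seen. For types 1 and 2 it is then the index in the tag. For a twin, the bit $b$ is determined by the stored tail if there is one. Otherwise it is $D(v_0(w),v_1(w),r)$, where $r$ is the report issued so far, possibly empty.

*Correctness.* Only a twin $T_{w,s_0,s_1,b}$ needs to be considered. Any stored tail equals $s_b$ and gives the right answer. If $w$ is true, then the decoder is also right once all of $P_{v_b(w)}$ has appeared. So let $w$ be false. Every node has two data, hence every cell is eventually marked. Let $c$ be the node on the cycle whose cell is the last to receive its mark. At that time the cell of $c^+$ is already marked, so a tail is stored then at the latest.

*Memory.* Let the index of the target have length $n$. The data given to $\mathbf N$ lie in one scope or sample with an index of length at most $n$, so $\mathbf N$ uses at most $f(n)$ symbols. The tag, the ruler and the table have length $O(n)$. Suppose that a tail is stored from a datum with node $c$. Then a datum with node $c^+$ has been seen, so the target is not of the form $K_{w,c,s}$ with this $c$. In every other member, the data with node $c$ have a tail which is written in the index. So the stored tail is at most $n$.

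*Computing power.* For recursive and unrestricted solutions nothing remains to be shown. In the transduced case, the ruler and the table are written in one pass over $w$, switching from one to the other at the second $\diamond$.

A later node datum also needs just one pass. The transducer skips to position $p$ and compares the stretch from $p$ to $q$ with the ruler, noting $\beta(p)$ and $\alpha(q)$. It uses the remaining $\ell-q$ symbols of $w$ to advance to cell $\ell-q$. The cell of $c^+$, if any, is either the preceding cell or the last one, so it can be inspected on the way. The tail is read after that, and is copied or discarded. Inputs which do not fit this description leave the fields unchanged.

The tag, the tail and the report are each written at most once. Whenever one of them is written, the learner restarts a Turing machine which computes $b$ from these fields in linear space. It simulates one step per cycle. The hypothesis is copied from the stored tag and, for twins, is completed by the latest value of $b$. This takes $O(f(n)+n)$ further symbols and does not affect the limit. □

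## 5 Optimal Bounds for Recursive Learners

The simplest tasks have samples with one element. Their demands are the edges of an r.e. graph, and by Proposition 2(b) the memory after one datum is a proper colouring of this graph.

**Description 3.** Write $\langle n,i\rangle=0^n1^i$. A *graph task* has the scopes $C_{0^n}=\{\langle n,i\rangle:i\in\mathbb N\}$ and the samples $P_{\langle n,i\rangle}=\{\langle n,i\rangle\}$. Each of its demands is of the form $(\langle n,i\rangle,\langle n,j\rangle)$ with $i\ne j$.

Suppose that $F_0,F_1,\ldots$ are finite sets and that $i,j\in F_n$ for each such demand. Then the task has the following solution. On its first datum $\langle n,i\rangle$, the device reports in binary the number of elements of $F_n$ below $i$. The decoder answers 0 iff the report is the one belonging to $v_0$. This solution has the bound $O(\max_{m\le n}\log(1+|F_m|))$. It is recursive if membership in $F_n$ is decidable uniformly in $n$; the size of $F_n$ need not be computable.

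**Proposition 4.** *Let $f$ be nondecreasing with $f(n)\ge n$. Then $f$ is optimal for the recursive learners of some automatic family iff $f=\Theta(g)$ for a function $g$ which is approximable from below.*

**Proof.** If $f$ is optimal, then $f=\Theta(g_{\mathbf M})$ for a recursive learner $\mathbf M$. One approximates $g_{\mathbf M}(n)$ from below by running $\mathbf M$ on all finite sequences from all $L_e$ with $|e|\le n$.

Conversely, let $f=\Theta(g)$ with $g$ approximable from below. Uniformly in $n$, enumerate the numbers below $2^{g(n)}$ without repetition and with at most one number per stage. Let $F_n$ be the set of stages at which a number appears. The sets $F_n$ are uniformly recursive and $|F_n|=2^{g(n)}$. Take the graph task whose demands are all $(\langle n,i\rangle,\langle n,j\rangle)$ with distinct $i,j\in F_n$.

By Description 3 and Proposition 2(c), the resulting family has a recursive learner with bound $O(f)$. Now consider any learner for it with memory alphabet $\Gamma$ and bound $h$. By Proposition 2(b), it has $2^{g(n)}$ different memories of length at most $h(n)$. Hence $2^{g(n)}\le(|\Gamma|+1)^{h(n)}$ and $f=O(h)$. □

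**Corollary 5.** *Every nondecreasing recursive function $f$ with $f(n)\ge n$ is optimal for the recursive learners of some automatic family. So is the busy beaver function, taken as the maximum of $n$ and the running times of those among the first $n$ Turing machines which halt on the empty input.*

## 6 Optimal Bounds for Transduced Learners

In contrast to Corollary 5, the memory consumption of a transducer can be computed.

**Proposition 6.** *If $\mathbf M$ is a target-bounded transduced learner for an automatic family, then $g_{\mathbf M}(n)$ is computable in space $O(g_{\mathbf M}(n)^2)$. Hence, if $f$ is optimal for the transduced learners of an automatic family, then $f^2=\Theta(h)$ for a space-constructible $h$.*

**Proof.** For $k\ge n$, the statement $g_{\mathbf M}(n)>k$ can be verified in nondeterministic space $O(k)$ as follows. Guess an index $e$ with $|e|\le n$ and simulate $\mathbf M$ for any number of cycles. In each cycle, guess an accepting run of the transducer together with a datum from $L_e\cup\{\#\}$. The datum is generated symbol by symbol and checked by the automaton of the family without being stored. Discard the hypothesis and keep the first $k+1$ symbols of the new memory. Accept if the initial memory, or the memory after a completed cycle, is longer than $k$.

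By Savitch's theorem, the statement is decidable in space $O(k^2)$. Testing $k=n,n+1,\ldots$ until it fails gives $g_{\mathbf M}(n)$. For the last assertion, choose $\mathbf M$ with $f=\Theta(g_{\mathbf M})$ and let $h=g_{\mathbf M}^2$. □

For the converse there is an obstacle. A transducer needs many cycles to find out how much it may store, and meanwhile it cannot buffer the data, as these can be arbitrarily long. The next tasks therefore have samples which take a long time to present.

**Description 7.** Let $k\ge1$, let $\Delta$ be an alphabet with $k+2$ symbols, and let $\psi$ be a partial recursive function with $\psi(n)>n$ on its domain. For a binary word $y$ with $|y|>n$, write $(n,y)$ for $conv(0^n,y)$. A *$(k,\psi)$-task* has the samples and scopes
$$P_{(n,y)}=\{conv(0^n,y,j):j\in\Delta^{|y|}\},\qquad C_{0^n}=\bigcup_{|y|>n}P_{(n,y)}.$$
Each of its demands is of the form $((n,y),(n,y'))$ with $|y|=\psi(n)$ and $y'\ne y$.

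**Proposition 8.** *Suppose that a Turing machine halts on every input $0^n$ within space $h(n)$, input and output included, where $h$ is nondecreasing. Suppose that it outputs $0^{\psi(n)}$ within $k^{\psi(n)}$ steps if $\psi(n)$ is defined, and that it rejects otherwise. Then every $(k,\psi)$-task has a transduced solution with bound $O(h)$.*

**Proof.** From its first datum, the device copies $0^n$ and sets up the initial configuration of the machine. With each further datum it simulates one step. Once the machine has halted with an output, the device compares the length of the second track of the current datum with the length of that output. If they agree, it reports this track. The decoder, given $(n,y)$ and $(n,y')$, answers 0 iff the report is $y$.

For a demand, $P_{(n,y)}$ has $(k+2)^{\psi(n)}\ge k^{\psi(n)}+2$ elements. So on any sequence with this content, the simulation ends in time and $y$ is reported. On data from $P_{(n,y')}$, the report is either absent or $y'$. □

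**Proposition 9.** *Every nondecreasing space-constructible $f$ with $f(n)\ge n$ is optimal for the transduced learners of some automatic family. It is also optimal for the recursive and the unrestricted learners of this family.*

**Proof.** Let $\psi(n)=f(n)+1$. A machine which computes $0^{\psi(n)}$ in space $O(f(n))$ halts within $k^{\psi(n)}$ steps for some constant $k$. Take the $(k,\psi)$-task whose demands are all $((n,y),(n,y'))$ with distinct $y,y'$ of length $\psi(n)$. Propositions 8 and 2(c) give a transduced learner with bound $O(f)$. By Proposition 2(b), any learner with a bound $g$ has $2^{\psi(n)}$ different memories of length at most $g(n)$. So $f=O(g)$. □

## 7 Transduced versus Recursive versus Unrestricted Learners

By Proposition 6, the busy beaver family of Corollary 5 has no target-bounded transduced learner. The next result shows that this can happen even when a recursive learner needs only linear memory.

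**Proposition 10.**

(a) *From an r.e. set $W$ one can compute an automatic family which has a recursive learner with bound $O(n)$, and which has a target-bounded transduced learner iff $W$ is recursive.*

(b) *For every recursive function $g$, some automatic family has a recursive learner with bound $O(n)$ and a target-bounded transduced learner, while every bound $h$ of every transduced learner for it satisfies $h(n)>g(n)$ for almost all $n$.*

**Proof.** Fix a one-tape machine accepting $\{0^n:n\in W\}$. For $n\in W$, let $t(n)$ be its running time and let $\psi(n)=n+1+t(n)$. For other $n$, let $\psi(n)$ be undefined. Apply Proposition 2 to the $(4,\psi)$-task whose demands are all $((n,y),(n,y'))$ with $|y|=\psi(n)\ne|y'|$.

The condition $|y|=\psi(n)$ is decidable, and a recursive solution just reports whether the first datum satisfies it. So the family has a recursive learner with bound $O(n)$.

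Suppose that $W$ is recursive. A multitape machine copies its input, writes $0^{n+1}$ on its output tape, and runs acceptors for $W$ and its complement in lockstep, appending one output symbol per step. It rejects if the second acceptor succeeds. For $n\in W$, it produces $0^{\psi(n)}$ within $4\psi(n)\le4^{\psi(n)}$ steps. Propositions 8 and 2(c) give a target-bounded transduced learner.

For the lower bounds, fix an effective numbering of all transducers with initial memories. Given $m$, $n$ and $r$, let $Z$ be the set of words of length at most $r$ over the memory alphabet of the $m$-th transducer. The *action* of $x\in C_{0^n}$ is the set of pairs $(z,z')\in Z\times Z$ such that the transducer can produce the new memory $z'$ from $z$ and $x$. The *type* of $y$ is the set of actions of the members of $P_{(n,y)}$.

For fixed $z$ and $z'$, the data leading from $z$ to $z'$ form an effectively regular set. Hence so do the data with a given action and, by first-order definability, the words $y$ of a given type. There are finitely many types. Let $B(m,n,r)$ be the greatest length of a word whose type is shared by only finitely many words, and let it be 0 if there is no such word. The function $B$ is total recursive and does not depend on $W$. It has the following property.

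> ($*$) If the $m$-th transducer learns the family with a bound $h$, and if $n\in W$ and $h(n)\le r$, then $\psi(n)\le B(m,n,r)$.

Indeed, on data from $C_{0^n}$ this learner stays within $Z$. If $y$ and $y'$ have the same type, then $P_{(n,y)}$ and $P_{(n,y')}$ can be listed, with repetitions, so that corresponding entries have the same action. The two lists lead to the same memory. By Proposition 2(b), all words with the type of $0^{\psi(n)}$ therefore have length $\psi(n)$. There are only finitely many such words, which proves ($*$).

To finish (a), suppose that the $m$-th transducer is a target-bounded learner. By Proposition 6 it has a recursive bound $h$. By ($*$), $n\in W$ iff $0^n$ is accepted within $B(m,n,h(n))$ steps. So $W$ is recursive.

For (b), take $W=\mathbb N$ with an acceptor so slow that $t(n)>B(m,n,g(n))$ for all $m\le n$. If the $m$-th transducer learns the family with bound $h$, then ($*$) excludes $h(n)\le g(n)$ for every $n\ge m$. □

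The next proof uses the standard way of defeating recursive colourings of a graph, as in the work of Bean [2].

**Proposition 11.** *From uniformly recursive sets $A_0,A_1,\ldots$ one can compute an automatic family which has an unrestricted learner with bound $O(n)$, and which has a target-bounded recursive learner iff almost all $A_n$ are finite.*

**Proof.** Let $\varphi_0,\varphi_1,\ldots$ be an acceptable numbering of the partial recursive functions from binary words to $\mathbb N$. For each $n$ and each $e\le n$, search for distinct $i,j\in A_n$ such that $\varphi_e(\langle n,i\rangle)$ and $\varphi_e(\langle n,j\rangle)$ are defined and equal. The first pair found, if any, gives a demand $(\langle n,i\rangle,\langle n,j\rangle)$. Apply Proposition 2 to this graph task.

For each $n$, the set $G_n$ of numbers $i,j$ used in these demands has at most $2n+2$ elements. Description 3 with $F_n=G_n$ gives the unrestricted learner.

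Suppose that almost all $A_n$ are finite. Let $F_n=A_n$ if $A_n$ is finite, and let $F_n=G_n$ otherwise. Only finitely many of the sets have been replaced, each by a finite set. So the $F_n$ are uniformly recursive, and Description 3 gives a target-bounded recursive learner.

Suppose that infinitely many $A_n$ are infinite and that $\mathbf M$ is a target-bounded recursive learner. Let $\varphi_e(x)$ be a code of its memory after the single datum $x$. Choose $n\ge e$ with $A_n$ infinite. As $\varphi_e$ has finite range on $C_{0^n}$, the search for $n$ and $e$ succeeds. The resulting demand contradicts Proposition 2(b). □

For unrestricted learners one can also use scopes which depend on the data presented earlier.

**Proposition 12.** *From a nonempty recursive tree $T\subseteq\mathbb N^*$ one can compute an automatic family which has a target-bounded unrestricted learner iff $T$ has an infinite path. If $g$ is a bound of such a learner, then $T$ has an infinite path which is arithmetical in $g$. In particular, some automatic family has a target-bounded learner but no learner with a hyperarithmetical bound.*

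**Proof.** Let $T'$ be the recursive tree of all sequences which are pointwise at least as large as some member of $T$ of the same length.

Let $U$ consist of the finite sequences $u=(k_1,k'_1)\cdots(k_m,k'_m)$ with $k_j<k'_j$ for all $j$. A pair $(k,k')$ is written as $0^k1^{k'-k}2$. Let $u_j$ be the part of $u$ before its $j$-th pair. Define
$$P_{(u,0)}=\{u_j0^{k_j}:1\le j\le m\},\qquad P_{(u,1)}=\{u_j0^{k'_j}:1\le j\le m\},$$
$$C_u=P_{(u,0)}\cup\{u0^k:k\in\mathbb N\}.$$
These families are automatic, and the two samples belonging to $u$ are disjoint. The demands are the pairs $((u,0),(u,1))$ with $(k_1,\ldots,k_m)\notin T'$. Apply Proposition 2.

Suppose that $\gamma(1),\gamma(2),\ldots$ is an infinite path of $T$. Call a datum $u0^k$ *small* if $u$ has $j-1$ pairs and $k<\gamma(j)$. The device reports the first small datum it sees and remembers nothing before that. Each scope and each sample contains only finitely many small data, so the device has a bound. For a demand there is a $j$ with $k_j<\gamma(j)$, so $P_{(u,0)}$ contains a small datum. The decoder answers 0 iff a member of $P_{(u,0)}$ has been reported. This is a solution, and Proposition 2(c) gives a target-bounded learner.

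Conversely, let a learner have memory alphabet $\Gamma$ and bound $g$. One extends $u$ pair by pair, together with lists $\sigma$ of $P_{(u,0)}$ and $\tau$ of $P_{(u,1)}$ such that $mem(\sigma)=mem(\tau)$. Initially all three are empty. The sequence $\sigma$ followed by a datum $u0^k$ has its content in $C_u$. So there are
$$k<k'\le(|\Gamma|+1)^{g(|u|)}$$
such that $u0^k$ and $u0^{k'}$ lead from $mem(\sigma)$ to the same memory. Append $u0^k$ to $\sigma$ and $u0^{k'}$ to $\tau$, and then append $(k,k')$ to $u$.

By Proposition 2(b), this process never reaches a demand. Hence $k_1,k_2,\ldots$ is an infinite path of $T'$. By the displayed inequality and the monotonicity of $g$, it lies below a function $H$ which is recursive in $g$. The part of $T$ below $H$ is thus an infinite, finitely branching tree. Its leftmost infinite path is recursive in the jump of $g$.

For the last assertion, take a recursive tree with infinite paths but no hyperarithmetical one. □

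## 8 Deciding Whether a Bound Exists

**Proposition 13.** *The problem whether an automatic family, given by its automata, has a target-bounded learner is $\Sigma^0_3$-complete for transduced learners, $\Sigma^0_4$-complete for recursive learners and $\Sigma^1_1$-complete for unrestricted learners.*

**Proof.** Hardness follows from Propositions 10(a), 11 and 12 together with the results listed in Section 3.3.

For the upper bounds, the quantifier over texts has to be removed. Let $L$ be a member of the family with $Z_{\mathbf M}(L)$ finite. Then $\mathbf M$ fails to learn $L$ iff there are finite sequences $\sigma,\tau$ over $L\cup\{\#\}$ such that

1. $\tau$ is nonempty and $mem(\sigma\tau)=mem(\sigma)$;
2. the hypotheses issued while $\tau$ is read after $\sigma$ are not all equal to one index of $L$;
3. every $x\in L\setminus content(\sigma)$ leads from some memory visited during $\tau$ to some memory visited during $\tau$.

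To see this, take a text on which $\mathbf M$ fails, and let $S$ be the set of memories occurring infinitely often. Choose an initial segment $\sigma$ from whose end onwards only memories in $S$ occur. Choose a continuation $\tau$ which visits all of $S$, satisfies condition 2 and ends in $mem(\sigma)$. Condition 3 holds because each $x$ in question appears after $\sigma$.

Conversely, by conditions 1 and 3, each such $x$ lies on a loop from $mem(\sigma)$ to itself, made of a prefix of $\tau$, the datum $x$ and a suffix of $\tau$. Let $\sigma$ be followed by all these loops, interleaved with infinitely many copies of $\tau$. This is a text for $L$ on which $\mathbf M$ fails by condition 2.

Equality of members of an automatic family is decidable. So, once all $Z_{\mathbf M}(L_e)$ are finite, learning the family is a $\Pi^0_2$ property relative to $\mathbf M$. Furthermore, $Z_{\mathbf M}(L_e)$ is finite iff some finite set contains the initial memory and is closed under updates with data from $L_e\cup\{\#\}$.

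For a transducer this closure is decidable, since the possible new memories form an effectively regular set. Target-boundedness is therefore $\Pi^0_2$, and so is the property of computing a total function. Quantifying over transducers gives $\Sigma^0_3$. For a recursive learner, totality is $\Pi^0_2$, closure is $\Pi^0_1$ and target-boundedness is $\Pi^0_3$. Quantifying over programs gives $\Sigma^0_4$. For an unrestricted learner, all conditions are arithmetical in $\mathbf M$, which gives $\Sigma^1_1$. □

The original notion of target-sized memory is undecidable as well.

**Corollary 14.** *No algorithm accepts all automatic families which have a transduced learner with a bound $n+c$ and rejects all learnable automatic families which have no target-bounded learner.*

**Proof.** Given a Turing machine, take the graph task with no demands if the machine does not halt, and with all demands $(\langle0,i\rangle,\langle0,j\rangle)$ with $i\ne j$ if it halts. In the first case a device which does nothing is a transduced solution, and Proposition 2(c) applies. In the second case, Proposition 2(b) would force infinitely many memories of bounded length. In both cases the family is learnable by Proposition 2(a). □

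## 9 Conclusion and Open Problems

For automatic families, memory measured against the data is at most exponential, and transducers learn whatever can be learnt. Both statements fail when memory is measured against the target. A learner which does not know the size of the target must decide when it can afford to store a datum, and Proposition 2 makes this decision depend on arbitrary computations.

The optimal bounds of recursive learners have been characterised exactly. For transduced learners, Propositions 6 and 9 leave a gap of one squaring, which comes from Savitch's theorem.

**Open Problem 15.**

(a) *Which functions are, up to constant factors, optimal for the transduced learners of an automatic family?*

(b) *Which target bounds are optimal for automatic learners, and is it decidable whether a family has a target-bounded automatic learner?*

## References

1. Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.
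2. Dwight R. Bean. Effective coloration. *The Journal of Symbolic Logic*, 41:469–480, 1976.
3. Jean Berstel. *Transductions and Context-Free Languages.* Teubner, 1979.
4. Lorenzo Carlucci, John Case, Sanjay Jain and Frank Stephan. Results on memory-limited U-shaped learning. *Information and Computation*, 205:1551–1573, 2007.
5. Nicolas Flammarion, Chirag Pabbaraju, Hristo Papazov, Miltiadis Stouras and Ola Svensson. Space-efficient language generation in the limit. arXiv:2606.25777, 2026.
6. Rūsiņš Freivalds, Efim Kinber and Carl H. Smith. On the impact of forgetting on learning machines. *Journal of the ACM*, 42:1146–1168, 1995.
7. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
8. Sanjay Jain, Shao Ning Kuek, Eric Martin and Frank Stephan. Learners based on transducers. Conference version in *Language and Automata Theory and Applications*, LATA 2018. Result numbers refer to the full version.
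9. Sanjay Jain, Qinglong Luo and Frank Stephan. Learnability of automatic classes. *Journal of Computer and System Sciences*, 78:1910–1927, 2012.
10. Bakhadyr Khoussainov and Anil Nerode. Automatic presentations of structures. *Logic and Computational Complexity*, LCC 1994. Springer LNCS 960:367–392, 1995.
11. Efim Kinber and Frank Stephan. Language learning from texts: mind changes, limited memory and monotonicity. *Information and Computation*, 123:224–241, 1995.
12. Timo Kötzing and Karen Seidel. Learning languages in the limit from positive information with finitely many memory changes. arXiv:2010.04782, 2020.
13. Georg Kreisel, Joseph Shoenfield and Hao Wang. Number theoretic concepts and recursive well-orderings. *Archiv für mathematische Logik und Grundlagenforschung*, 5:42–64, 1960.
14. Hartley Rogers, Jr. *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, 1967.
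15. Walter J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4:177–192, 1970.
16. Frank Stephan. *Methods and Theory of Automata and Languages.* School of Computing, National University of Singapore, 2016.
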